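# Universal Text-Learning From Truncated Index Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Stephan and Terwijn showed that one computable machine learns every learnable class of languages from text if its oracle lists all grammars for the languages of the class. This paper determines how early the list can be cut off. Grammars are taken from a Kolmogorov numbering, and a language with least index $n$ is represented by its indices up to $g(n)$, where $g$ is nondecreasing and $g(n)\ge n$. Up to constant factors in the argument, the growth of $g$ needed for a computable universal learner is that of a busy beaver function for the halting oracle. In particular, no $\mathbf 0'$-recursive $g$ suffices. For recursive $g$, the degree $\mathbf 0'$ suffices if $g(n)/n$ tends to infinity, and $\mathbf 0''$ is necessary otherwise. Finally, a recursively enumerable oracle permits universal learning for some recursive $g$ if and only if it is JT-hard. It does so for all $g(n)=n\,h(n)$, with $h$ an order function, if and only if it is SJT-hard.

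## 1 Introduction

In Gold's model [9], a learner is shown the elements of a recursively enumerable (r.e.) language in an arbitrary order and must eventually settle on one grammar for it. Let $\Lambda$ consist of the classes for which this is possible when the learner need not be computable. These classes are described by Angluin's tell-tale condition [1, 13].

Stephan and Terwijn [16] studied *universal* learners, which succeed on every $\mathcal L\in\Lambda$ when given a set $B$ with $\mathcal L=\{W_e:e\in B\}$ as an oracle. They settled two extreme cases. If nothing more is promised about $B$, the degree $\mathbf 0''$ is necessary and sufficient. If $B$ is the whole index set of $\mathcal L$, a computable learner exists.

Both proofs depend on redundant grammars. The computable learner asks about long programs which encode instances of the inclusion problem, and the lower bound inserts padded programs of this kind into $B$. Neither proof applies to a description of $\mathcal L$ by its shortest, or nearly shortest, grammars.

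Such descriptions are the subject of this paper. A Kolmogorov numbering is fixed, and a language with least index $n$ contributes to $B$ exactly its indices up to $g(n)$, for a nondecreasing $g$ with $g(n)\ge n$. Thus $g(n)=n$ gives the minimal grammars, a linear $g$ allows a constant number of extra bits, and $g(n)=n\,h(n)$ allows about $\log h(n)$ extra bits. Three ranges of growth appear.

- *Computable learners* (Section 3). Let $\beta(n)$ be the size of the largest finite language with an index up to $n$. A computable universal learner exists if, for every $c$, one has $g(n)\ge\beta(cn)$ for almost all $n$. It exists only if, for some $c$, one has $g(cn)\ge\beta(n)$ for almost all $n$.
- *Recursive bounds* (Section 4). For recursive $g$, the oracle of a universal learner must be JT-hard, and $\mathbf 0'$ suffices if $g(n)/n\to\infty$. The r.e. oracles which work for some recursive $g$ are exactly the JT-hard ones. Those which work for $n\,h(n)$ for every order function $h$ are exactly the SJT-hard ones, and some of these are Turing incomplete.
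- *Linear bounds* (Section 5). If $g$ is recursive and $g(n)/n$ does not tend to infinity, exactly the oracles above $\mathbf 0''$ work. So the lower bound of [16] holds even when the learner is promised the set of minimal grammars.

Besides [16], the closest work concerns the synthesis of learners from lists of grammars. Osherson, Stob and Weinstein [14] showed that, for finite classes, synthesis is possible from one grammar per language and impossible from two. Baliga, Case and Jain [2] treated infinite lists and further learning criteria. In those papers an adversary selects the grammars, whereas here the class determines its description. Size restrictions also occur in the inference of minimal programs [8], where they constrain the output. Jain, Stephan and Teutsch [10] studied the degrees of sets of minimal indices in Kolmogorov numberings. The two hardness notions come from algorithmic randomness [6, 7, 12].

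Throughout, $W_0,W_1,\ldots$ is an arbitrary *Kolmogorov numbering* of the r.e. sets. That is, it is uniformly r.e., and for each uniformly r.e. sequence $V_0,V_1,\ldots$ there are a recursive $f$ and a constant $c$ with $W_{f(t)}=V_t$ and $f(t)\le c(t+1)$. The least index of $L$ is $\mu(L)$. The set $W_{e,s}\subseteq\{0,\ldots,s-1\}$ is the part of $W_e$ enumerated in $s$ steps, and $W_{e,\infty}=W_e$. The halting problem is $K$. Texts may contain pauses, $U^*$ is the set of finite strings of pauses and elements of $U$, and $range(\sigma)$ is the set of numbers in $\sigma$. Every partial $K$-recursive $\psi$ has a recursive approximation $\psi_s(x)$ which converges to $\psi(x)$ whenever this value is defined.

## 2 Truncated Index Sets

**Definition 2.1** A *bound* is a nondecreasing function $g:\mathbb N\to\mathbb N$ with $g(n)\ge n$. Given $g$, let
$$J(L)=\{e\le g(\mu(L)):W_e=L\},\qquad B(\mathcal L)=\bigcup_{L\in\mathcal L}J(L).$$
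An *$A$-recursive $g$-universal learner* is an oracle machine $M$ with the following property. For all $\mathcal L\in\Lambda$ and every text for a language $L\in\mathcal L$, the machine $M^{A\oplus B(\mathcal L)}$ is defined on all prefixes of the text and converges to an index of $L$. The machine may depend on $g$ and $A$, but not on $\mathcal L$.

**Fact 2.2** [1, 13] *A class $\mathcal L$ is in $\Lambda$ if and only if each $L\in\mathcal L$ has a* tell-tale, *that is, a finite $F\subseteq L$ such that no $H\in\mathcal L$ satisfies $F\subseteq H\subsetneq L$.*

In particular, $\mathcal L\in\Lambda$ if each member of $\mathcal L$ has only finitely many subsets in $\mathcal L$.

Three tools will be used. The first is padding with control of the size, as in Schnorr's work on optimal numberings [15].

**Lemma 2.3** *There are a recursive $\pi$ and a constant $c_0$ such that $W_{\pi(j,m)}=W_j$ and $m\le\pi(j,m)\le c_0(m+1)$ whenever $m\ge j$.*

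**Proof** Let $V_0=\emptyset$, and let $V_t=W_j$ for $t=2^v(2j+1)$. Place the $s$-th member of the $d$-th uniformly r.e. sequence at position $2^d(2s+1)$, translate this list into $W$, and apply the recursion theorem to $d$. This allows one to define a uniformly r.e. sequence $Y_s$ while using a recursive $h$ with $W_{h(s)}=Y_s$ and $h(s)\le c(s+1)$ for some $c$.

Keep a counter $t$, initially $0$. In step $s$, if $h(s)\ge t$, put $Y_s=V_t$ and $f(t)=h(s)$ and increase the counter. Otherwise put $Y_s=\{s\}$.

The steps of the second kind in which the counter is at most $t$ produce distinct sets with indices below $t$. There are at most $t$ such steps, so $f(t)$ is defined in a step $s\le2t$. Hence $W_{f(t)}=V_t$ and $t\le f(t)\le c(2t+1)$. Let $\pi(j,m)=f(t)$ for the least $t\ge m$ of the form $2^v(2j+1)$. This $t$ is at most $2m+1$. ∎

The second tool builds learners from tell-tales and warning sets, a combination due to de Jongh and Kanazawa [5].

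**Lemma 2.4** *Suppose that one algorithm with oracle $A\oplus B$ computes, for all $\mathcal L\in\Lambda$, $B=B(\mathcal L)$, $i\in B$ and $n$, a finite set $F_{i,n}$ and a finite list $Z_{i,n}$ of finite sets such that:*

1. *$F_{i,n}$ is eventually equal to a fixed set $F_i\subseteq W_i$;*
2. *for almost all $n$, no member of $Z_{i,n}$ is a subset of $W_i$;*
3. *if $L\in\mathcal L$, $\mu(L)>i$ and $F_i\subseteq L$, then some $D\subseteq L$ is in $Z_{i,n}$ for almost all $n$.*

*Then there is an $A$-recursive $g$-universal learner.*

**Proof** Use the following rule.

> On input $\sigma$ of length $n$, output the least $i\in B$ with $i\le n$ such that $range(\sigma)$ includes $F_{i,n}$ and includes no member of $Z_{i,n}$. If there is none, output $0$.

On a text for $L\in\mathcal L$, the index $\mu(L)$ passes the test almost always by conditions 1 and 2. Each smaller $i\in B$ fails almost always, either because $F_i\not\subseteq L$ or by condition 3. ∎

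The third tool is a form of the locking argument of Blum and Blum [4]. Its adaptation to a varying oracle follows [16, Theorem 2.3].

**Lemma 2.5** *Assume that there is an $A$-recursive $g$-universal learner and that $\mathcal H\cup\{U\}\in\Lambda$. Then there are a number $u$, a finite $F\subseteq U$ and an $A$-r.e. set $S$ of pairs of finite sets such that, for every r.e. $V\supseteq F$ with $\mu(V)\ge u$:*

(a) *some $D\subseteq V$ satisfies $(J(V),D)\in S$;*

(b) *if $V\in\mathcal H$, then no $D\subseteq U$ satisfies $(J(V),D)\in S$.*

**Proof** Write $M^{\mathcal C}$ for the learner with oracle $A\oplus B(\mathcal C)$. Call a finite class $\mathcal D$ a *$u$-extension* of $\mathcal C$ if $\mathcal C\subseteq\mathcal D\subseteq\mathcal H\cup\{U\}$ and $\mu(V)\ge u$ for all $V\in\mathcal D-\mathcal C$. In this case $B(\mathcal C)$ and $B(\mathcal D)$ agree below $u$.

There are a finite $\mathcal C$ with $U\in\mathcal C\subseteq\mathcal H\cup\{U\}$, a string $\sigma\in U^*$ and a number $u>\mu(U)$ such that
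$$M^{\mathcal D}(\sigma\tau)=M^{\mathcal C}(\sigma)\quad\text{for all $u$-extensions $\mathcal D$ of $\mathcal C$ and all }\tau\in U^*.\tag{1}$$
Suppose not. Fix a text $a_0a_1\ldots$ for $U$, and start with $\mathcal C_0=\{U\}$ and the empty string $\sigma_0$. Choose $u_n$ above $\mu(U)$, above the earlier $u_m$, and above all queries which $M^{\mathcal C_n}$ makes on prefixes of $\sigma_n$. Take a $u_n$-extension $\mathcal C_{n+1}$ of $\mathcal C_n$ and a string $\tau_n$ violating (1), and put $\sigma_{n+1}=\sigma_n\tau_na_n$. The class $\mathcal L=\bigcup_n\mathcal C_n$ is in $\Lambda$, and $M^{\mathcal L}$ agrees with $M^{\mathcal C_n}$ on the prefixes of $\sigma_n$. So it diverges on a text for $U$, a contradiction.

By (1), $M^{\mathcal C}(\sigma)$ is an index of $U$. Put $F=range(\sigma)$ and
$$S=\{(E,range(\tau)):M^{A\oplus(B(\mathcal C)\cup E)}(\sigma\tau){\downarrow}\ne M^{\mathcal C}(\sigma)\}.$$
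Let $V$ be as in the statement. Then $V\ne U$, the class $\mathcal C\cup\{V\}$ is in $\Lambda$, and $\sigma$ extends to a text for $V$. This gives (a). Part (b) is (1) for $\mathcal D=\mathcal C\cup\{V\}$. ∎

## 3 Computable Universal Learners

Let $\beta(n)=\max(\{0\}\cup\{|W_e|:e\le n\text{ and }W_e\text{ is finite}\})$. If $\psi$ is partial $K$-recursive and $\psi(x)$ is defined, then $\{y:(\exists s)\,[y<\psi_s(x)]\}$ is finite and has at least $\psi(x)$ elements. Hence $\psi(x)\le\beta(c(x+1))$ on the domain of $\psi$, for some constant $c$.

**Theorem 3.1** *Let $g$ be a bound such that, for every $c$, one has $g(n)\ge\beta(cn)$ for almost all $n$. Then there is a computable $g$-universal learner.*

**Proof** By hypothesis, each partial $K$-recursive function is at most $g$ on almost all of its domain. Let $B=B(\mathcal L)$ and $B^-=B-J(\mathbb N)$. The finite set $J(\mathbb N)$ is built into the algorithm. Take a recursive $q$ with
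$$W_{q(j,i,x)}=\begin{cases}W_j&\text{if }x\notin W_i;\\ \mathbb N&\text{otherwise.}\end{cases}$$
Since $B^-$ contains no index of $\mathbb N$, the relation $q(j,i,x)\in B^-$ implies $x\notin W_i$. Call the statement "$x\notin W_i$" *confirmed* if this relation holds for some $j$, or if the statement is on a fixed finite list of true statements, chosen below. Call "$W_j\not\subseteq W_i$" confirmed if "$x\notin W_i$" is confirmed for some $x\in W_j$. Confirmed statements are true and can be enumerated relative to $B$.

For a minimal index $j$ and $i<j$, let $y_i$ be the least number on which $W_i$ and $W_j$ differ. The maximum of all $q(j,i,y_i)$ and $q(j,j,y_i)$ is a partial $K$-recursive function of $j$. So it is at most $g(j)$ for all minimal $j$ beyond some $j_0>\mu(\mathbb N)$. If such a $j$ is in $B$, then for each $i<j$ one of "$W_j\not\subseteq W_i$" and "$W_i\not\subseteq W_j$" is confirmed. Choose the finite list so that this also holds for the minimal $j\le j_0$.

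It follows that the minimal indices in $B$ can be enumerated relative to $B$. For such a $j$, let $z(j)$ be the first of $\pi(j,j),\pi(j,j+1),\ldots$ outside $B$. Then $z(j)>g(j)$.

For $i\in B$, let $R_i$ be the $B$-r.e. set of minimal $j\in B$ with $j>i$ such that
$$\text{“}W_i\not\subseteq W_j\text{” is confirmed, and }q(j,i,x)\notin B^-\text{ for all }x\in W_{j,z(j)}.\tag{2}$$
Fix $i$. When $W_j\not\subseteq W_i$, let $x=\min(W_j-W_i)$. Both $q(j,i,x)$ and the stage at which $x$ enters $W_j$ are partial $K$-recursive in $j$, so they are at most $g(j)$ for almost all such $j$. Consequently almost all $j\in R_i$ satisfy $W_j\subsetneq W_i$, and these sets omit part of a fixed tell-tale of $W_i$. Each of the remaining sets $W_j$, $j\in R_i$, also omits an element of $W_i$.

Hence there is a least $r$ with $W_{i,r}\not\subseteq W_j$ for all $j\in R_i$. This condition is $\Pi_1$ in $B$, so $F_i=W_{i,r}$ can be computed in the limit. Let $Z_{i,n}$ list the sets $\{x\}$ for which "$x\notin W_i$" is confirmed within $n$ steps.

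Conditions 1 and 2 of Lemma 2.4 are clear. For condition 3, let $L\in\mathcal L$, $j=\mu(L)>i$ and $F_i\subseteq L$. Then $j\notin R_i$, so one of the two clauses of (2) fails. In either case "$W_j\not\subseteq W_i$" is confirmed, which supplies the required singleton. ∎

The growth required in Theorem 3.1 is optimal up to the constant factors.

**Theorem 3.2** *If $g$ is a bound with a computable $g$-universal learner, then there is a constant $c$ such that $g(cn)\ge\beta(n)$ for almost all $n$.*

**Proof** Let $(F_e,S_e)$ effectively list all pairs consisting of a finite set and an r.e. set of pairs of finite sets. Put $V_{e,x}=F_e\cup\{\langle e,x,y\rangle:y\in\mathbb N\}$, and enumerate a set $U$ as follows.

> For all $e$, $x$ and each finite set $E$ of numbers below $|W_x|$, search for a $D\subseteq V_{e,x}$ with $(E,D)\in S_e$. For the first $D$ found, put its elements of the form $\langle e,x,y\rangle$ into $U$.

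Let $\mathcal H$ consist of those $V_{e,x}$ which are not subsets of $U$. The sets $V_{e,x}$ are pairwise incomparable, so $\mathcal H\cup\{U\}\in\Lambda$. Lemma 2.5 yields $u$ and a pair $(F,S)=(F_e,S_e)$.

For almost all $x$, the set $V=V_{e,x}$ has $\mu(V)\ge u$. Take such an $x$ with $W_x$ finite. Only finitely many $\langle e,x,y\rangle$ enter $U$, so $V\in\mathcal H$. If all elements of $J(V)$ were below $|W_x|$, the search for $E=J(V)$ would succeed by (a). The set found would be a subset of $U$, since $F\subseteq U$, and this contradicts (b). Therefore
$$|W_x|\le\max J(V)\le g(\mu(V))\le g(c(x+1))$$
for a constant $c$ independent of $x$. As $g$ is nondecreasing and unbounded, $\beta(n)\le g(2cn)$ for almost all $n$. ∎

**Corollary 3.3** *Some $\mathbf 0''$-recursive bound admits a computable universal learner. No $\mathbf 0'$-recursive bound does.*

**Proof** Theorem 3.1 applies to $\max\{n,\beta(n^2)\}$. If $f\ge\beta$, then $W_x$ is infinite exactly when $|W_x|>f(x)$, so $f$ is not $K$-recursive. Now apply Theorem 3.2. ∎

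## 4 Learning With Recursive Bounds

For a recursive bound the learner needs an oracle, and the relevant property of the oracle is traceability. An *order function* is a recursive, nondecreasing, unbounded function with positive values. An *$A$-r.e. trace* for a partial function $\psi$ is a uniformly $A$-r.e. sequence of finite sets $T_x$ with $\psi(x)\in T_x$ whenever $\psi(x)$ is defined. It is *bounded by $h$* if $|T_x|\le h(x)$ for all $x$.

**Definition 4.1** (see [6, 12]) A set $A$ is *JT-hard* if every partial $K$-recursive function has an $A$-r.e. trace bounded by some order function. It is *SJT-hard* if every partial $K$-recursive function has, for every order function $h$, an $A$-r.e. trace bounded by $h$.

The learner below needs a trace for a single partial $K$-recursive function $\theta$, whose arguments are the pairs $(j,i)$ with $i\le j$:
$$\theta(j,j)=\min\{s:W_{j,s}=W_j\},\qquad \theta(j,i)=\min\{s:W_{j,s}\not\subseteq W_i\}\ \text{ for }i<j.$$

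The idea is to test each guess in the trace by asking $B$ about a short program. The program for the correct guess generates $W_j$. A program for a wrong guess may also be in $B$. It is designed so that, in this event, it generates a finite member of $\mathcal L$ which is as useful as the correct guess.

**Theorem 4.2** *Let $A$ be r.e., let $k\ge1$ be a recursive function, and let $\theta$ have an $A$-r.e. trace with $|T_{j,i}|\le k(j)$. If $g$ is a recursive bound with $g(j)/(2^{k(j)}j)\to\infty$, then there is an $A$-recursive $g$-universal learner.*

**Proof** The set $W_j$ is finite exactly when $W_j=W_{j,s}$ for some $s\in T_{j,j}$. Thus $K'\le_TA'$. Whatever a fixed algorithm computes from $K'$ and $B'$ can therefore be computed in the limit from $A\oplus B$, uniformly in $B=B(\mathcal L)$.

Let $\gamma(j,i,0),\gamma(j,i,1),\ldots$ list $T_{j,i}$ without repetition, where $\gamma$ is partial $A$-recursive. Let $\gamma_s$ be the result of running $\gamma$ for $s$ steps with the part of $A$ enumerated by stage $s$, with value $0$ if there is no output.

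*The programs.* Put $Y_{j,l}=W_{j,m}$, where $m=\sup_s\gamma_s(j,j,l)\le\infty$. For $i<j$, consider the statement

> $\theta(j,i)$ is defined and equals $\gamma(j,i,l')$ for some $l'\ne l$.

It is $\Sigma_2$ because $A\le_TK$. Take uniformly r.e. sets $Q_{j,i,l}$ which are finite exactly when it holds. Reading an undefined value of $\theta$ as $\infty$, put
$$X_{j,i,l}=(W_j\cap W_{i,j})\ \cup\ W_{j,\theta(j,i)}\ \cup\ W_{j,|Q_{j,i,l}|}.$$
These sets are uniformly r.e., since the middle term is the union of all $W_{j,s+1}$ with $W_{j,s}\subseteq W_i$. There are two cases.

- If $W_j\subseteq W_i$, then $X_{j,i,l}=W_j$ for every $l$.
- Otherwise a unique $l^*<k(j)$ has $\gamma(j,i,l^*)=\theta(j,i)$. Then $X_{j,i,l^*}=W_j$. For $l\ne l^*$, the set $X_{j,i,l}$ is a finite subset of $W_j$ which is not contained in $W_i$.

By the Kolmogorov property there are a constant $c$ and recursive functions
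$$a(j,l)\le c\,2^l(j+1),\qquad b(j,i,l)\le c\,2^{i+l}(j+1),\qquad p(j,i)\le c\,2^i(j+1)$$
giving indices of $Y_{j,l}$, $X_{j,i,l}$ and $W_j\cap W_i$, respectively. Let
$$w(j,i)=\pi\bigl(j,\max\{j,b(j,i,0),\ldots,b(j,i,k(j))\}\bigr).$$
By the growth of $g$, there is a least $G(i)>g(i)$ such that $p(j,i)\le g(j)$ and $w(j,i)\le g(j)$ for all $j\ge G(i)$. The function $G$ is $K$-recursive.

*Finite languages.* If $\gamma(j,j,l)$ is defined, then $A$ finds a stage by which this computation has converged and the enumeration of $A$ is complete below its use. After this stage $\gamma_s(j,j,l)$ is constant, so $A$ computes an explicit list of the elements of $Y_{j,l}$. Output this list if $a(j,l)\in B$.

Only finite members of $\mathcal L$ are output. Conversely, let $D\in\mathcal L$ be finite and $j=\mu(D)$. Some $l<k(j)$ has $\gamma(j,j,l)=\theta(j,j)$, and then $Y_{j,l}=D$. Moreover $a(j,l)\le g(j)$ unless $j$ is below a fixed constant. The finitely many exceptional sets $D$ are kept in a table and are output if $\mu(D)\in B$. Hence $A\oplus B$ enumerates, as explicit finite sets, exactly the finite members of $\mathcal L$.

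*Tell-tales.* For $i\in B$, let $R_i$ be the $B$-r.e. set of all numbers $p(j,i)$ which are in $B$ and exceed $g(i)$. All indices of $W_i$ in $B$ are at most $g(i)$. So each $e\in R_i$ is an index of a proper subset of $W_i$ in $\mathcal L$. Hence there is a least $r(i)\ge G(i)$ such that $W_{i,r(i)}\not\subseteq W_e$ holds for all $e\in R_i$ and for all $e<G(i)$ with $W_i\not\subseteq W_e$. The number $r(i)$ and the set $F_i=W_{i,r(i)}$ can be computed in the limit. Let $F_{i,n}$ be the approximations to $F_i$.

The set $F_i$ is a tell-tale for $W_i$. Indeed, let $L\in\mathcal L$, $L\subsetneq W_i$ and $j=\mu(L)$. If $j<G(i)$, then $F_i\not\subseteq L$ by definition. Otherwise $p(j,i)$ is an index of $L$ with $g(i)<j\le p(j,i)\le g(j)$. So it is in $R_i$, and again $F_i\not\subseteq L$.

*Warnings.* The list $Z_{i,n}$ has three parts.

(I) The stage $n$ approximation to the finite list of the sets $\{\min(W_j-W_i)\}$ with $j<r(i)$ and $W_j\not\subseteq W_i$.

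(II) The finite $D\in\mathcal L$ output by stage $n$ with $F_{i,n}\subseteq D\not\subseteq W_{i,n}$.

(III) The sets $W_{j,\gamma(j,i,l)}$ such that $i<j\le n$, $w(j,i)\in B$, $l$ is the only number up to $k(j)$ with $b(j,i,l)\in B$, and $\gamma(j,i,l)$ converges within $n$ steps with oracle $A$.

Consider condition 2 of Lemma 2.4. It is clear for (I). Once $F_{i,n}=F_i$, a subset of $W_i$ listed in (II) must equal $W_i$. Then $W_i$ is finite, and it is no longer listed once $W_{i,n}=W_i$.

In (III), the relation $w(j,i)\in B$ implies that all smaller indices of $W_j$ are in $B$. Thus $b(j,i,l)\in B$ for each $l\le k(j)$ with $X_{j,i,l}=W_j$. As $k(j)\ge1$, uniqueness forces $W_j\not\subseteq W_i$ and $l=l^*$. The listed set is then $W_{j,\theta(j,i)}$, which is not a subset of $W_i$.

For condition 3, let $L\in\mathcal L$, $j=\mu(L)>i$ and $F_i\subseteq L$. Since $L\ne W_i$ and $F_i$ is a tell-tale, $L\not\subseteq W_i$. If $j<r(i)$, then (I) provides the required set. Otherwise $j\ge G(i)$, so $w(j,i)$ and $b(j,i,l^*)$ are in $B$. If no other $b(j,i,l)$ with $l\le k(j)$ is in $B$, then (III) provides it.

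In the remaining case, some $D=X_{j,i,l}$ with $l\ne l^*$ is a finite member of $\mathcal L$. It satisfies $D\subseteq L$ and $D\not\subseteq W_i$. Since $j\ge r(i)$, it also satisfies $F_i\subseteq W_j\cap W_{i,j}\subseteq D$. So $D$ is listed in (II) for almost all $n$, and Lemma 2.4 applies. ∎

The converse direction is a counting argument. The set $J(V)$ cannot be computed from an index of $V$. However, many tagged copies of one language compete for the same short indices, so most copies leave few possibilities for this set.

Let $g$ be a recursive bound. Fix a recursive sequence $0<m_0<m_1<\ldots$ with $m_n\ge n\,m_{n-1}$. Put $V_t=\{2t+1\}$ for $t\le m_0$, and
$$V_t=\{2t+1\}\cup\{z\in W_n:z\text{ is even or }z<n\}\qquad\text{for }m_{n-1}<t\le m_n.$$
For an r.e. set $U$, let $\mathcal H_U=\{V_t:V_t\not\subseteq U\}$. Each $V_t$ has finitely many odd elements and so includes only finitely many $V_{t'}$. Therefore $\mathcal H_U\cup\{U\}\in\Lambda$.

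Take an integer $c\ge1$ with $\mu(V_t)\le ct$ for all $t\ge1$. It depends only on the sequence $(m_n)$. Define
$$I_n=\{t:m_{n-1}<t\le m_n/c\},\qquad d_n=\lceil4c\,(g(m_n)+1)/m_n\rceil.$$
Assign each $e\le g(m_n)$ to the first $t\in I_n$, if any, for which $2t+1$ appears in $W_e$. An *$n$-candidate* is a pair $(t,E)$ where $t\in I_n$ and each element of $E$ is among the first $d_n$ indices assigned to $t$. Given $u$, call it *genuine* if $E=J(V_t)$ and $\mu(V_t)\ge u$.

**Lemma 4.3** *The $n$-candidates are r.e. uniformly in $n$, and there are at most $2^{d_n}|I_n|$ of them. For each $u$ and almost all $n$, at least $|I_n|/4>0$ of them are genuine.*

**Proof** The first sentence is immediate. For large $n$ one has $|I_n|\ge m_n/(2c)$. The number of $t$ which receive more than $d_n$ indices is then at most
$$(g(m_n)+1)/d_n\le m_n/(4c)\le|I_n|/2.$$
For $t\in I_n$, all elements of $J(V_t)$ are at most $g(ct)\le g(m_n)$. They are all assigned to $t$, because the odd elements of $V_t$ other than $2t+1$ are below $n\le m_{n-1}$. So $(t,J(V_t))$ is a candidate for at least half of the $t\in I_n$. These sets $V_t$ are distinct, and so at most $u$ of them have an index below $u$. ∎

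**Theorem 4.4** *For each partial $K$-recursive $\psi$ there is an increasing recursive function $n(x)$, independent of $g$ and $(m_n)$, with the following property. If $g$ is a recursive bound with an $A$-recursive $g$-universal learner, then $\psi$ has an $A$-r.e. trace with $|T_x|\le4\cdot2^{d_{n(x)}}$.*

**Proof** Let $\ell(x)\le\infty$ be the supremum of $0$ and all $s>0$ with $\psi_s(x)\ne\psi_{s-1}(x)$. If $\psi(x)$ is defined, then $\ell(x)$ is finite and $\psi(x)=\psi_{\ell(x)}(x)$.

Let the r.e. set $U$ consist of the odd numbers and all $2\langle x,y\rangle$ with $y<\ell(x)$. Let $U[x]$ be the set of its elements below $x$ enumerated in $x$ steps. Choose an increasing recursive function $n(x)>x$ with
$$W_{n(x)}=U[x]\cup\{2\langle x,y\rangle:y\le\ell(x)\}.$$
Apply Lemma 2.5 to $U$ and $\mathcal H_U$ to obtain $u$, $F$ and $S$. Let $x$ be so large that $F\subseteq U[x]$ and that Lemma 4.3 applies to $n=n(x)$. The finitely many other $T_x$ can be given by a table.

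> Each $n$-candidate $(t,E)$ searches for a $D\subseteq V_t$ with $(E,D)\in S$. In the first $D$ found, it takes the largest $y$, if any, with $2\langle x,y\rangle\in D$, and votes for $\psi_y(x)$. A number enters $T_x$ when it has at least $|I_n|/4$ votes.

Each candidate votes at most once, which gives the size bound.

Suppose that $\psi(x)$ is defined and that $(t,E)$ is genuine. Then $V_t=W_{n}\cup\{2t+1\}$ and $V_t-U=\{2\langle x,\ell(x)\rangle\}$, so $V_t\in\mathcal H_U$. The search succeeds by Lemma 2.5(a). By (b), the set found contains $2\langle x,\ell(x)\rangle$. So every genuine candidate votes for $\psi(x)$, and $\psi(x)\in T_x$. ∎

The two directions combine as follows.

**Theorem 4.5**

(a) *If $g$ is a recursive bound with $g(n)/n\to\infty$, then there is a $K$-recursive $g$-universal learner.*

(b) *An r.e. set $A$ is JT-hard if and only if there is an $A$-recursive $g$-universal learner for some recursive bound $g$.*

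(c) *An r.e. set $A$ is SJT-hard if and only if, for every order function $h$, there is an $A$-recursive $g$-universal learner for $g(n)=n\,h(n)$.*

*In* (b) *and* (c), *the implication from learning to hardness holds for all sets $A$.*

**Proof** For (a), apply Theorem 4.2 with $A=K$ and $k=1$.

If $A$ is r.e. and JT-hard, then $\theta$ has a trace as in Theorem 4.2 for some order function $k$. So $g(n)=n^22^{k(n)}$ works.

Now let $A$ be r.e. and SJT-hard, and let $h$ be an order function. Choose an order function $k$ with $h(j)/2^{k(j)}\to\infty$. When the pairs $(j,i)$ with $i\le j$ are listed lexicographically, $k(j)$ is an order function of the position in the list. So the trace required in Theorem 4.2 exists.

For the converse implications, fix $m_n=(n+1)!$, which also fixes $c$. Theorem 4.4 gives (b) at once. For (c), let $\psi$ and an order function $h'$ be given. The bound $g(n)=n\,h(n)$ has $d_n\le4c(h(m_n)+1)$. Since $c$ and $n(x)$ do not depend on $g$, one can choose $h$ to grow so slowly that $4\cdot2^{d_{n(x)}}\le h'(x)$ for almost all $x$. After a finite change, the trace of Theorem 4.4 is bounded by $h'$. ∎

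Turing incomplete SJT-hard r.e. sets exist. They are obtained by applying pseudo-jump inversion [11] to the construction of Figueira, Nies and Stephan [7]; see [6]. Hence a single r.e. degree strictly below $\mathbf 0'$ permits universal learning for all bounds $n\,h(n)$ with $h$ an order function. On the other hand, by Downey and Greenberg [6, Theorem 1.8], one nonrecursive r.e. set is computable from every SJT-hard r.e. set. By Theorem 4.5(c), this set lies below every r.e. degree with that learning power.

It is left open whether the implications from hardness to learning in Theorem 4.5 extend to arbitrary oracles.

## 5 Learning With Linear Bounds

An unbounded number of extra bits brings the cost of universal learning down to at most $\mathbf 0'$. A constant number saves nothing compared with an arbitrary set of indices. The proof uses Lemma 4.3 again, together with an induction in the style of the nonspeedup theorem [3]. Counting short indices in order to compute $\mathbf 0''$ is also in the spirit of [10].

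**Theorem 5.1** *Let $g$ be a recursive bound such that $g(n)/n$ does not tend to infinity. Then there is an $A$-recursive $g$-universal learner if and only if $K'\le_TA$.*

**Proof** By [16, Theorem 2.2], a $K'$-recursive learner succeeds on each $\mathcal L\in\Lambda$ with every oracle $B$ such that $\mathcal L=\{W_e:e\in B\}$. This gives sufficiency.

For necessity, take an integer $a$ with $g(m)\le am$ for infinitely many $m$. Choose the sequence $(m_n)$ among these $m$. Then all $d_n$ are at most $d=4c(a+1)$.

First, $K\le_TA$. Let $\psi(x)$ be the stage by which all elements of $K$ below $x$ are enumerated. By Theorem 4.4, $\psi$ has an $A$-r.e. trace of bounded size. Let $b$ be the largest size which occurs infinitely often, and discard the finitely many $x$ with $|T_x|>b$. Given $y$, search for a remaining $x>y$ such that $b$ elements appear in $T_x$. Then $y\in K$ if and only if $y$ is enumerated by stage $\max T_x$.

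Now put $k=2^{d+2}+1$. For $j=1,\ldots,k$ in turn, define
$$U_j=\{z:z\text{ is odd}\}\cup F_1\cup\ldots\cup F_{j-1}\cup\{2\langle l,x,y\rangle:l>j\text{ or }y<|W_x|\},$$
and obtain $u_j$, $F_j$ and $S_j$ by applying Lemma 2.5 to $U_j$ and $\mathcal H_{U_j}$. Then $U_1\supseteq\ldots\supseteq U_k\supseteq F$, where $F=F_1\cup\ldots\cup F_k$. Let $u=\max_ju_j$.

Choose $x_0$ above all $x$ such that $F$ has an element $2\langle l,x,y\rangle$. Let $\mathit{Inf}$ and $\mathit{Fin}$ be the sets of those $x\ge x_0$ for which $W_x$ is infinite and finite, respectively. The set $\mathit{Fin}$ is $A$-r.e. because $K\le_TA$. It suffices to show that $\mathit{Inf}$ is also $A$-r.e., so assume that it is not.

From a tuple $\bar x=(x_1,\ldots,x_k)$ of numbers at least $x_0$, compute an index $n=n(\bar x)$ of
$$F\cup\{2\langle l,x_l,y\rangle:1\le l\le k\text{ and }y\le|W_{x_l}|\}.$$
By padding, let $n$ exceed all elements of $F$ and be large enough for Lemma 4.3. For $t\in I_n$, one has $V_t=W_n\cup\{2t+1\}$. Hence $V_t\subseteq U_j$ exactly when $x_1,\ldots,x_j\in\mathit{Inf}$.

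Give an $n$-candidate $(t,E)$ the *mark* $j$ if $(E,D)\in S_j$ for some $D\subseteq U_j$. Marks can be enumerated relative to $A$. By Lemma 2.5,
$$\text{a genuine $n(\bar x)$-candidate has mark }j\iff x_1,\ldots,x_j\in\mathit{Inf}.\tag{3}$$

The following claim is proved for $j=k,k-1,\ldots,1$.

> For all $x_1,\ldots,x_j\in\mathit{Inf}$ there are $x_{j+1},\ldots,x_k\in\mathit{Fin}$ such that, for $n=n(\bar x)$, at least $(k-j+1)|I_n|/4$ of the $n$-candidates have a mark $\ge j$.

For $j=k$ this follows from (3) and Lemma 4.3.

Assume the claim for some $j\ge2$, and fix $x_1,\ldots,x_{j-1}\in\mathit{Inf}$. The set of $x_j\ge x_0$ for which the conclusion of the claim holds is $A$-r.e. and includes $\mathit{Inf}$. As $\mathit{Inf}$ is not $A$-r.e., this set contains some $x_j\in\mathit{Fin}$. Take corresponding $x_{j+1},\ldots,x_k\in\mathit{Fin}$.

For the resulting tuple, (3) shows that the genuine candidates have mark $j-1$ and no mark $\ge j$. So none of them has been counted yet, and they contribute a further $|I_n|/4$. This proves the claim for $j-1$.

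For $j=1$ the claim yields at least $k|I_n|/4>2^d|I_n|$ candidates, contrary to Lemma 4.3. ∎

In particular, in every Kolmogorov numbering, universal learning from the set of minimal grammars of the class requires $\mathbf 0''$. By Theorem 4.5(a), the growth condition in Theorem 5.1 cannot be weakened.
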